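# Age-Optimal Update Generation for Opportunistic Relaying in a Three-Node Cooperative Status Update System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source reports status updates to a destination over a direct link and through a relay. The links are independent and memoryless, and the relay–destination link is more reliable than the direct one. Li, Chen, Zhou and Li proposed the age-oriented opportunistic relaying (AoR) protocol for this system and found the Bernoulli generation probability that minimizes its average Age of Information (AoI). We remove the Bernoulli restriction. First, we prove that a periodic process is optimal for AoR among all generation processes that are independent of the channels. We give the optimal period, the minimum AoI, and the optimum under any limit on the generation rate. Without a rate limit, the best Bernoulli process loses a factor of at most 8/5 against this optimum, and the constant is sharp. Second, we allow generation at will based on acknowledgements. We prove that AoR with a retransmission deadline, determined by a one-dimensional fixed-point equation, is optimal among all causal policies that send at most one uncoded update per slot. Its AoI is strictly below the optimized AoI of both the source-prioritized and the relay-prioritized protocols.

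## I. Introduction

Remote monitoring and control depend on how recent the receiver's information is. The Age of Information (AoI) measures this as the age of the freshest update that the receiver holds [1]. The AoI depends on when updates are generated as well as on how they are carried. In a relay system these two decisions interact, because a new update may displace an older one that is already halfway to the destination.

Li, Chen, Zhou and Li [2] studied this interaction in a three-node system with a direct link. They introduced the age-oriented opportunistic relaying (AoR) protocol, and their main theorem gives the best Bernoulli generation probability. The extended version [3] calls this protocol source-prioritized and adds a relay-prioritized (RP) protocol, whose best generation probability is one. It compares both numerically with the solution of a Markov decision process. Other specific schemes with a direct link are analyzed in [4], [5]. For two hops without a direct link, Gu et al. [6] proved that the optimal schedule has a switching structure.

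Related questions have been studied for a single preemptive server. Periodic generation is optimal among renewal processes of a given rate when service is exponential [7], but it need not be for other service laws [8]. Sampling and preemption based on delivery feedback are treated in [9], [10]. To our knowledge, these works determine neither the best generation process for AoR nor whether a different protocol could do better than AoR.

This paper answers both questions when the links are independent and memoryless and the relay–destination link is more reliable than the direct link.

1. Among all channel-independent generation processes, including non-renewal and non-stationary ones, a periodic process is optimal for AoR. We find its period, solve the rate-limited problem, and show that the worst-case loss of the optimum in [2] is exactly 8/5 (Theorem 1).
2. Without a rate limit, periodic generation remains optimal in this class for every unimodal service-time law. This covers any number of unequal parallel relays with a fixed selection rule. The conclusion can fail without unimodality.
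3. With generation at will and instantaneous acknowledgements, AoR with a suitable deadline is optimal among all causal policies that send at most one uncoded update per slot. It strictly improves on both optimized protocols of [2], [3] (Theorem 2).

## II. System Model and Protocol Description

The system consists of a source S, a relay R and a destination D. Time is slotted. In each slot at most one node transmits, and it sends one update. The S–D, S–R and R–D links succeed with probabilities $P_1$, $P_2$ and $P_3$, independently across links and slots. Acknowledgements are instantaneous and error-free. We assume
$$0<P_1<P_3<1,\qquad 0<P_2<1 .$$
The further condition $P_1<P_2$ of [2] is not needed. We write
$$q=(1-P_1)(1-P_2),\quad b=(1-P_1)P_2,\quad \sigma=1-q=P_1+b,\quad r=1-P_3,$$
$$A=\frac{P_3-P_1}{\sigma P_3},\qquad B=\frac{b}{\sigma P_3},\qquad C=\frac{P_1}{\sigma P_3},\qquad \mu=A+B+C. \tag{1}$$
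Thus $A+C=1/\sigma$ and $B+C=1/P_3$.

### A. Protocol Description

Under AoR [2], S broadcasts its current update until R or D decodes it. If only R does, R takes over and repeats the update until D decodes it. A newly generated update is sent at once, and any older update is discarded.

A generation process is *open-loop* if its generation slots are independent of the link states. It is otherwise arbitrary. Bernoulli and periodic processes are examples.

A *causal policy* need not follow AoR. It decides when to generate updates, which ones to store, which node transmits and which available update is sent. It may use all past decoding outcomes and independent randomness. The RP protocol [3], in which R is never preempted, is an example.

### B. AoI Definition

Let $\Delta(t)$ be $t$ minus the generation slot of the freshest update received by D before slot $t$. Initially $\Delta(0)=1$ and the buffers are empty. Let $N(T)$ be the number of updates generated before slot $T$. The average AoI and the generation rate are
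$$\bar\Delta=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\Delta(t)],\qquad \limsup_{T\to\infty}\frac{\mathbb E[N(T)]}{T}. \tag{2}$$

## III. Analysis and Optimization of Average AoI

### A. Analysis of Average AoI

We first put the benchmark in a convenient form. For AoR with Bernoulli generation probability $p$, [2, Eq. (26)] gives
$$\bar\Delta_{\rm B}(p)=\frac{[1-(1-p)r][1-(1-p)q]}{p\,[pP_1+(1-p)\sigma P_3]}=\mu+w+\frac{AB}{C+w},\qquad w=\frac{1-p}{p}.$$
Minimizing over $w\ge0$ gives the value attained in [2, Theorem 1]:
$$\bar\Delta_{\rm B}^*=\begin{cases}(\sqrt A+\sqrt B)^2, & AB>C^2\quad(\text{at some }p<1),\\ 1/P_1, & AB\le C^2\quad(\text{at }p=1).\end{cases} \tag{3}$$

Let the *service time* $Z\ge1$ be the number of slots that an update needs to reach D if it is never preempted. Define
$$f(n)=\Pr(Z=n),\quad F(n)=\Pr(Z\le n),\quad G(n)=1-F(n),\quad H(n)=\sum_{j=0}^{n-1}G(j),$$
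$$\tau(n)=H(n)/F(n),\qquad Y(n)=n/F(n).$$
Both ratios are infinite when $F(n)=0$.

**Lemma 1.** Fix the generation slots. Suppose that an update is generated in slot $t$, none is generated in slots $t+1,\dots,t+x-1$, and $\mathbb E[\Delta(t)]=y$. Then the expected total AoI in slots $t,\dots,t+x-1$ and the mean AoI in slot $t+x$ are, respectively,
$$Q(y,x)=\frac{x(x-1)}2+yH(x),\qquad y'=x+yG(x). \tag{4}$$

*Proof:* For $0\le n\le x$ we have $\Delta(t+n)=n+\Delta(t)\mathbf 1\{Z>n\}$, where $Z$ is independent of $\Delta(t)$. Take expectations and sum. ∎

Under period $K$ with $F(K)>0$, the mean AoI at the generation slots converges to $Y(K)$ by (4). The average AoI is therefore
$$\bar\Delta_K=\frac{K-1}{2}+\tau(K). \tag{5}$$
This is the slotted, periodic form of [7, Lemma 2]. Lemma 1 and (5) hold for any service-time law.

For the three-node system, put
$$e_n=\sum_{j=0}^{n-1}q^jr^{n-1-j},\qquad w_K=\frac{e_1+\dots+e_{K-1}}{e_K},$$
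with $e_0=0$ and $w_1=0$.

**Lemma 2.** In the three-node system, $\tau$ is convex and nonincreasing, and
$$\bar\Delta_K=\mu+\frac{K-1}{2}+\frac{AB}{C+w_K}. \tag{6}$$

*Proof:* See Appendix A.

### B. Optimization over Open-Loop Generation Processes

**Theorem 1.** Consider AoR in the system of Section II, and let
$$K^*=\min\Big\{K\ge1:\ \frac{AB}{C+w_K}-\frac{AB}{C+w_{K+1}}\le\frac12\Big\}. \tag{7}$$

(a) The minimum average AoI over all open-loop generation processes is $\bar\Delta_{K^*}$. It is attained by generating an update every $K^*$ slots.

(b) Suppose that the generation rate may not exceed $p$, where $0<p<1/K^*$. Put $K=\lfloor1/p\rfloor$ and $\omega=K[(K+1)p-1]$. The minimum over open-loop processes is then
$$\omega\bar\Delta_K+(1-\omega)\bar\Delta_{K+1}. \tag{8}$$
It is attained by choosing, once at time zero, period $K$ with probability $\omega$ and period $K+1$ otherwise.

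(c) If $(1-P_1)P_2(P_3-P_1)\le P_1^2$, then $K^*=1$ and $\bar\Delta_{K^*}=\bar\Delta^*_{\rm B}=1/P_1$. Otherwise $K^*\ge2$ and
$$1<\frac{\bar\Delta^*_{\rm B}}{\bar\Delta_{K^*}}\le\frac85 . \tag{9}$$
The constant $8/5$ cannot be reduced.

*Proof:* See Appendix C.

**Remark 1.** The condition in (c) is $AB\le C^2$, which is also the case distinction in [2, Theorem 1]. Where that theorem selects $p=1$, its choice is optimal among all open-loop processes. Where it selects $p<1$, a timer at the source does strictly better, and the reduction can approach 37.5%.

The lower bound behind Theorem 1 holds more generally. We call $f$ *unimodal* if it is nondecreasing up to some index and nonincreasing afterwards.

**Proposition 1.** Suppose that every new update preempts the previous one, and that the service times are i.i.d. on $\{1,2,\dots\}$ with unimodal $f$. Let $c\ge0$, and assume that either $c=0$ or $\tau$ is nonincreasing. Then every generation process independent of the service times satisfies
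$$\liminf_{T\to\infty}\frac1T\,\mathbb E\Big[\sum_{t<T}\Delta(t)+cN(T)\Big]\ \ge\ \rho_c:=\min_{K\ge1}\Big(\bar\Delta_K+\frac cK\Big). \tag{10}$$
For $c=0$, the inequality is strict for Bernoulli generation with $0<p<1$.

*Proof:* See Appendix B.

**Corollary 1.** Extend AoR to finitely many parallel relays, with independent memoryless links of arbitrary positive success probabilities. When some relays decode an update and D does not, a fixed rule selects one of them, which forwards until delivery or preemption. Then a period minimizing (5) is optimal among all open-loop generation processes.

*Proof:* In a source slot, let $q$ be the probability that no node decodes and $b_i$ the probability that relay $i$ is selected. Let $P_{3,i}$ be the success probability from relay $i$ to D. Conditioning on the first slot gives, for $n\ge1$,
$$f(n+1)=qf(n)+\sum_i b_iP_{3,i}(1-P_{3,i})^{n-1}.$$
The sum is nonincreasing in $n$, so $f(n+2)-f(n+1)\le q[f(n+1)-f(n)]$. Once a difference is nonpositive, all later ones are too. Hence $f$ is unimodal, and Proposition 1 applies with $c=0$. ∎

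**Remark 2.** The quantity $\tau(K)$ is the mean completion time of a task restarted every $K$ steps. For that objective a constant restart time is optimal for every law [11]. The analogous statement for the AoI is false. Let $Z=1$ with probability $2/7$ and $Z=3$ otherwise. By (5), the best period is $3$, with average AoI $168/49$. By (4), alternating the gaps $1$ and $3$ gives
$$\tfrac14\big[Q(3,1)+Q(22/7,3)\big]=167/49 .$$
So the unimodality assumption cannot simply be dropped.

### C. Optimization over All Causal Policies

We now let S generate at will, with no rate limit, and react to acknowledgements. As in [6], an undelivered update at R is described by its age $a$ and its *age gain* $g=\Delta(t)-a$. The gain stays constant while R retransmits that update.

Let $\mathcal U$ be the set of sequences $U(1),U(2),\dots$ for which $U(d)-\mu d$ is bounded, with the supremum distance. For real $\rho$ and $U\in\mathcal U$, define
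$$W(g)=\inf_{n\ge0}\Big\{\sum_{a=1}^{n}r^{a-1}\big[g+a-\rho+P_3U(a+1)\big]+r^nU(g+n+1)\Big\}, \tag{11}$$
$$(\mathcal T_\rho U)(d)=\sum_{j\ge0}q^j\big[d+j-\rho+bW(d+j)\big]. \tag{12}$$
Here $n$ represents the number of attempts allowed to R. The value $U(d)$ represents the relative cost when the AoI is $d$ and R has nothing useful to send.

**Theorem 2.** In the system of Section II, the following statements hold.

(a) The map $\mathcal T_\rho$ is a contraction on $\mathcal U$ with modulus $b/\sigma<1$. There is exactly one $\rho^*$ whose fixed point $U$ satisfies $U(1)=0$.

(b) The minimum average AoI over all causal policies is $\rho^*$. Define
$$\Gamma(a,g)=U(a+g)-(a+g)+\rho^*-P_3U(a+1)-rU(a+g+1), \tag{13}$$
and let $\theta(g)$ be the number of integers $a\ge1$ with $\Gamma(a,g)>0$. The minimum is attained by AoR when S generates an update in every slot, except while R holds an undelivered update with $a\le\theta(g)$.

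(c) The deadline $\theta(g)$ is finite and nondecreasing. For fixed link probabilities, $\theta(g)=(P_3-P_1)g/\sigma+O(1)$.

(d) We have $\rho^*<\bar\Delta_{K^*}\le\bar\Delta_{\rm B}^*$ and $\rho^*<\bar\Delta_{\rm RP}$, where $\bar\Delta_{\rm RP}$ is the average AoI of the RP protocol at $p=1$.

*Proof:* See Appendix D.

**Remark 3.** The AoR forwarding rule therefore loses nothing when generation is controlled. Larger buffers and the resumption of preempted updates cannot lower the optimum. Moreover, the relay strictly helps whenever $P_3>P_1$. This includes the region $AB\le C^2$, in which the optimum of [2] never uses it.

**Remark 4.** The monotone deadline is the direct-link counterpart of [6, Theorem 2]. With a direct link, both transmitters become more useful as $g$ grows. Our comparison of them rests on the concavity of $U$ and on $\mu>1/P_3$. A related reduction to a stopping problem with a scalar state is used for a single server in [10].

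## IV. Numerical Results and Discussions

Table I evaluates (3), (6) and (7), together with the RP protocol at $p=1$. Under that protocol, deliveries form a renewal process with gaps distributed as $Z$, and the mean AoI just after a delivery is $1+B$. Hence
$$\bar\Delta_{\rm RP}=1+B+\frac{\mathbb E[Z(Z-1)]}{2\mu}=\mu+\frac{B(B+C)}{\mu}.$$

**Table I.** Average AoI computed from the closed forms.

| $(P_1,P_2,P_3)$ | $\bar\Delta^*_{\rm B}$ [2] | $\bar\Delta_{\rm RP}$ [3] | $K^*$ | $\bar\Delta_{K^*}$ |
|---|---|---|---|---|
| (0.5, 0.8, 0.8) | 2.000 | 2.083 | 1 | 2.000 |
| (0.25, 0.8, 0.8) | 3.381 | 2.595 | 2 | 2.780 |
| (0.05, 0.95, 0.95) | 3.984 | 2.560 | 2 | 2.643 |
| (0.01, 0.9, 0.15) | 12.855 | 13.409 | 5 | 10.854 |

The first two rows are examples from [2]. In the second, periodic generation lowers the AoI by about 18%, and it also lowers the generation rate from 0.677 to 0.5.

The RP protocol uses acknowledgements to decide when a fresh update enters service. It can therefore beat every open-loop process under AoR, as it does in the two middle rows. In the last row, however, both earlier protocols exceed the periodic AoI by more than 18%. The better of the two is thus not always close to optimal. By Theorem 2(d), $\rho^*$ is strictly below all three AoI values in every row.

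## V. Conclusions

For the three-node system with independent memoryless links and $P_1<P_3$, we extended the optimization in [2] from one Bernoulli parameter to two full classes of policies. Among open-loop generation processes for AoR, an explicit period is optimal, and the best Bernoulli process loses up to a sharp factor of 8/5. Among all causal policies of Section II, AoR with a deadline that depends on the age gain is optimal. The latter optimum is characterized by a fixed-point equation, and we have not obtained a closed form for it.

## Appendix

### A. Proof of Lemma 2

The source phase has mean length $1/\sigma$. With probability $b/\sigma$ it is followed by a relay phase of mean length $1/P_3$. Thus $\mathbb E[Z]=\mu$.

After $K$ slots, the update is still at S with probability $q^K$ and is undelivered at R with probability $be_K$. Therefore
$$F(K)=1-q^K-be_K,\qquad \mu=H(K)+q^K\mu+be_K/P_3 .$$
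Since $\mu-1/P_3=A$, these identities give
$$\tau(K)=\mu+Ab\,e_K/F(K). \tag{14}$$
Using $q^{n-1}=e_n-re_{n-1}$, we also have
$$f(n)=P_1q^{n-1}+P_3be_{n-1}=P_1(e_n-e_{n-1})+\sigma P_3e_{n-1}.$$
Summing yields $F(K)=\sigma P_3e_K(C+w_K)$. Together with (5) and (14), this proves (6).

For the remaining claims we may assume $q\ne r$, by continuity. Let $M=\max\{q,r\}$, $m=\min\{q,r\}$ and $\kappa=1-P_1-M>0$. Since $q^K-r^K=(q-r)e_K$, we have $F(K)=1-M^K-\kappa e_K$. Hence
$$\frac{e_K}{F(K)}=\frac{\eta(K)}{1-\kappa\eta(K)},\qquad \eta(K)=\frac{e_K}{1-M^K}=\frac{1}{M-m}\Big(\frac{1-m^K}{1-M^K}-1\Big).$$
For $s,t>0$,
$$\frac{\partial^2}{\partial t^2}\ln\big(1-\exp(-st)\big)=-\Big(\frac{s/2}{\sinh(st/2)}\Big)^2,$$
and the right side increases with $s$. So $(1-m^t)/(1-M^t)$ is log-convex in $t$, and $\eta$ is convex.

The map $\eta\mapsto\eta/(1-\kappa\eta)$ is increasing and convex on $[0,1/\kappa)$. This interval contains $\eta(K)$ because $F(K)>0$. Thus $e_K/F(K)$ is convex. It tends to zero, so it is also nonincreasing. Equation (14) completes the proof. ∎

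### B. Proof of Proposition 1

*Step 1: A consequence of unimodality.* The difference $F(n+1)/(n+1)-F(n)/n$ has the sign of $D_n=nf(n+1)-F(n)$. We have $D_0=0$ and $D_n-D_{n-1}=n[f(n+1)-f(n)]$. So $D_n$ is first nondecreasing and then nonincreasing, and once negative it stays negative. It follows that
$$\frac{F(j)}j\ge\min\Big\{\frac{F(i)}i,\frac{F(k)}k\Big\}\qquad(1\le i\le j\le k). \tag{15}$$

*Step 2: A potential function.* Since $Y(k)\ge k$, the minimum $y_0=\min_kY(k)\ge1$ exists. For $y\ge y_0$, define
$$v(y)=\min\{\tau(k):Y(k)\le y\},\qquad V(y)=\int_{y_0}^yv(s)\,ds .$$
Then $0\le V(y)\le v(y_0)y$.

Fix $y\ge y_0$ and an integer $x\ge1$, and let $y'=x+yG(x)$. Since $x\ge y_0F(x)$, we have $y'\ge y_0$. We claim that
$$\Lambda(y,x):=Q(y,x)+c-\rho_cx+V(y')-V(y)\ge0 . \tag{16}$$

Call $k$ *admissible* if $F(k)>0$ and $V(y')-V(y)\ge\tau(k)(y'-y)$. For such $k$, substitute $y'-y=x-yF(x)$ and $\rho_c\le(k-1)/2+\tau(k)+c/k$ to obtain
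$$\Lambda(y,x)\ge y\big[H(x)-F(x)\tau(k)\big]+\frac{x(x-k)}2+c\Big(1-\frac xk\Big). \tag{17}$$
The right side vanishes at $k=x$. So (16) holds whenever $x$ is admissible.

If $y\ge Y(x)$, then $Y(x)\le y'\le y$ and $v\le\tau(x)$ on $[y',y]$. Hence $x$ is admissible.

Suppose now that $y<Y(x)$, so that $y<y'\le Y(x)$. Choose $k$ to minimize $\tau(k)$ subject to $Y(k)<y'$. This set is finite, and it is nonempty because $y'>y_0$. We have $v\ge\tau(k)$ on $[y,y')$, so $k$ is admissible. Also $Y(k)<Y(x)$, so $k\neq x$. There are two cases.

1) $k<x$. If $\tau(k)\ge\tau(x)$, then $x$ is admissible as well. Otherwise the hypothesis forces $c=0$. The right side of (17) is then $yF(x)[\tau(x)-\tau(k)]+x(x-k)/2>0$.

2) $k>x$. Put $\lambda=F(x)/x$. Then $\lambda<F(k)/k$, and in particular $\lambda k<1$. By (15),
$$F(j)\le\lambda j\quad(0\le j\le x),\qquad F(j)\ge\lambda j\quad(x\le j\le k).$$
With $L(n)=n-\lambda n(n-1)/2$, these bounds give
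$$H(x)\ge L(x),\qquad H(k)-H(x)\le L(k)-L(x).$$
Let $\nu=F(x)/F(k)\in[0,1]$. Then
$$\begin{aligned}H(x)-F(x)\tau(k)&=(1-\nu)H(x)-\nu[H(k)-H(x)]\\&\ge L(x)-\nu L(k)=x\,\psi(Y(k)),\end{aligned} \tag{18}$$
where
$$\psi(s)=1-\frac{\lambda(x-1)}2-\lambda s\Big(1-\frac{\lambda(k-1)}2\Big).$$
We next show that, at $s=Y(k)$,
$$(s-x)\psi(s)\ge\tfrac12(1-\lambda x)(k-x). \tag{19}$$
If $\lambda=0$, this follows from $\psi=1$ and $Y(k)\ge k$. If $\lambda>0$, then $Y(k)\in[k,1/\lambda]$. The left side of (19) is a concave quadratic in $s$, so it suffices to check the two endpoints. At $s=1/\lambda$ there is equality. At $s=k$ the inequality follows from
$$\psi(k)=\tfrac12(1-\lambda x)+\tfrac12(1-\lambda k)\big(1-\lambda(k-1)\big).$$

By (19), $\psi(Y(k))>0$. Moreover, $y'>Y(k)$ means $y>(Y(k)-x)/(1-\lambda x)$. Combining this with (18) and (19) gives
$$y\big[H(x)-F(x)\tau(k)\big]\ge x(k-x)/2 .$$
Since $c(1-x/k)\ge0$, the right side of (17) is nonnegative. This proves (16).

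*Step 3: Summation.* We may raise the initial AoI from $1$ to $y_0$. This changes $\Delta(t)$ only if nothing has been delivered, in which case its original value is $t+1$. So $\Delta(t)$ is multiplied by a factor between $1$ and $1+y_0/(t+1)$, and the lower limit in (10) is unchanged.

Let $J_T$ be the expectation in (10). Condition on the generation slots, and apply Lemma 1 and (16) to each interval between generations, cutting the last interval at $T$. The potential terms telescope. Before the first generation we have $\Delta(t)\ge t+1$, so those slots contribute at least $-\rho_c^2$ to $\sum_t(\Delta(t)-\rho_c)$. Taking expectations gives
$$J_T\ge\rho_cT-\rho_c^2-v(y_0)\,\mathbb E[\Delta(T)]+\mathbb E\Big[\sum\Lambda\Big], \tag{20}$$
where the sum runs over these intervals.

The AoI grows by at most one per slot. Thus $n=\lfloor\Delta(T)-\Delta(0)\rfloor\le T$, and if $n\ge1$ the last $n$ slots before $T$ have total AoI at least $n^2/2$. By Jensen's inequality,
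$$\mathbb E[\Delta(T)]\le\Delta(0)+1+\sqrt{2J_T}. \tag{21}$$
Equations (16), (20) and (21) imply (10).

*Step 4: Strictness.* Let $c=0$. If $y\ge Y(x)$, admissibility of $x$ gives $\Lambda(y,x)\ge x(\bar\Delta_x-\rho_0)$. If $y<Y(x)$, then $V(y')\ge V(y)$. In both cases
$$\Lambda(y,x)\ge x\Big(\frac{x-1}2-\rho_0\Big).$$
Fix an integer $x>2\rho_0+1$. Under Bernoulli generation with $0<p<1$, the expected number of gaps of length $x$ grows linearly in $T$. The last term in (20) then grows at least linearly, which makes (10) strict. ∎

### C. Proof of Theorem 1

The proof of Corollary 1, with one relay, shows that $f$ is unimodal. By Lemma 2, Proposition 1 applies for every $c\ge0$.

(a) The sequence $\bar\Delta_K$ is convex and tends to infinity. By (6), $K^*$ is the first index with $\bar\Delta_{K+1}\ge\bar\Delta_K$, so it is a minimizer. Now use (10) with $c=0$.

(b) Since $K\ge K^*$, the number $c=K(K+1)(\bar\Delta_{K+1}-\bar\Delta_K)$ is nonnegative. The convex sequence $\bar\Delta_k+c/k$ takes equal values at $K$ and $K+1$, so both are minimizers. Also $\omega/K+(1-\omega)/(K+1)=p$. By (10), every process of rate at most $p$ satisfies
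$$\bar\Delta\ge\rho_c-cp=\omega\bar\Delta_K+(1-\omega)\bar\Delta_{K+1}.$$
The stated mixture has rate $p$ and attains this value. Such mixtures of two periods are already known to be optimal for a single erasure link; see the account in [12].

(c) By (5), $\bar\Delta_1=1/P_1$ and $\bar\Delta_2=\frac12+(2-P_1)/F(2)$. Hence $K^*=1$ exactly when $F(2)\le2P_1$. Since $F(2)=P_1+qP_1+bP_3$, this condition is $b(P_3-P_1)\le P_1^2$, or equivalently $AB\le C^2$. The first claim follows from (3).

Suppose that $\delta:=\sqrt{AB}>C$. The best Bernoulli probability is then below one, so the strict inequality in (9) follows from Proposition 1.

For the upper bound, we show that $\bar\Delta_K\ge\mu+\delta/2$ for every $K$. Put $n=K-1$. If $n\ge\delta$, this is immediate from (6). Let $n<\delta$, and write $M=\max\{q,r\}$. We have
$$e_{j+1}\ge Me_j,\qquad \frac1{1-M}=C+\max\{A,B\}\ge\delta .$$
Consequently $M^n\ge1-n(1-M)\ge1-n/\delta$, and
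$$C+w_K\le\delta+nM^{-n}\le\frac{\delta^2}{\delta-n}.$$
By (6), $\bar\Delta_K\ge\mu+n/2+\delta-n\ge\mu+\delta/2$, as required.

Since $\bar\Delta_{\rm B}^*\le\mu+2\delta$ and $\mu\ge2\delta$,
$$\frac{\bar\Delta^*_{\rm B}}{\bar\Delta_{K^*}}\le\frac{\mu+2\delta}{\mu+\delta/2}\le\frac85 .$$
Finally, let $P_1\to0$ and $P_2,P_3\to1$. Then $A,B\to1$, $C\to0$ and $w_2=1/(q+r)\to\infty$. Hence $\bar\Delta^*_{\rm B}\to4$ and $\bar\Delta_2\to5/2$, so the constant is sharp. ∎

### D. Proof of Theorem 2

*Step 1: The fixed point.* For $U\in\mathcal U$, the expression in braces in (11) equals $g(1/P_3+Ar^n)+O(1)$, uniformly in $g$ and $n$. So $W(g)=g/P_3+O(1)$. Since $(1+b/P_3)/\sigma=\mu$, the map $\mathcal T_\rho$ sends $\mathcal U$ to itself.

This map is monotone, and adding a constant $s$ to $U$ adds $bs/\sigma$ to $\mathcal T_\rho U$. It is therefore a contraction with modulus $b/\sigma$ on the complete space $\mathcal U$. It preserves concavity, because an infimum of concave sequences is concave. Iterating from $U(d)=\mu d$ shows that its fixed point $U_\rho$ is concave.

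For $\varepsilon>0$, (11) and (12) give
$$\mathcal T_\rho U-\varepsilon\mu\le\mathcal T_{\rho+\varepsilon}U\le\mathcal T_\rho U-\varepsilon/\sigma .$$
Iterating from $U_\rho$, and using $1-b/\sigma=P_1/\sigma$, yields
$$U_\rho-\varepsilon\mu\sigma/P_1\le U_{\rho+\varepsilon}\le U_\rho-\varepsilon/P_1 .$$
Thus $\rho\mapsto U_\rho(1)$ is a continuous decreasing bijection of the real line. This proves (a).

From now on let $U=U_{\rho^*}$ and $u(d)=U(d+1)-U(d)$. The sequence $u$ is nonincreasing, and its limit is $\mu$ because $U\in\mathcal U$. Hence $u(d)\ge\mu$.

*Step 2: The deadline.* For $a\ge1$ and $g\ge0$, write $d=a+g$ and define
$$\Phi(a,g)=\sup_{n\ge0}\sum_{j=0}^{n-1}r^j\,\Gamma(a+j,g).$$
This is finite because $\Gamma$ grows at most linearly, and it satisfies
$$\Phi(a,g)=\max\{0,\ \Gamma(a,g)+r\Phi(a+1,g)\}. \tag{22}$$
Telescoping (13) shows that $W(g)=U(g+1)-\Phi(1,g)$. The fixed-point equation gives $U(d)=d-\rho^*+bW(d)+qU(d+1)$, that is,
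$$U(d)=d-\rho^*+(1-P_1)U(d+1)-b\,\Phi(1,d). \tag{23}$$

By concavity,
$$\Gamma(a,g+1)-\Gamma(a,g)=u(d)-1-ru(d+1)\ge P_3\mu-1=P_3A>0 . \tag{24}$$
So $\Phi$ is nondecreasing in $g$. Taking differences in (23) now gives $u(d)\le1+(1-P_1)u(d+1)$. Since $u(a+1)\ge u(d+1)$, we obtain
$$\begin{aligned}\Gamma(a+1,g)-\Gamma(a,g)&=u(d)-1-P_3u(a+1)-ru(d+1)\\&\le u(d)-1-u(d+1)\le-P_1\mu<0 .\end{aligned} \tag{25}$$

By (24) and (25), $\theta$ is finite and nondecreasing, and $\Gamma(a,g)>0$ exactly when $a\le\theta(g)$. The function $\Phi(a,g)$ is nonincreasing in $a$ and vanishes exactly when $a>\theta(g)$.

Substituting $U(d)=\mu d+O(1)$ in (13) gives $\Gamma(a,g)=P_3Ag-a+O(1)$. As $P_3A=(P_3-P_1)/\sigma$, this proves (c). Also, by (23) and $U(a+1)>U(1)=0$,
$$\Gamma(a,0)=-P_1U(a+1)-b\,\Phi(1,a)<0 .$$
Hence $\theta(0)=0$ and $\Phi(a,0)=0$.

*Step 3: Reduction of an arbitrary policy.* Given a causal policy, run a second system on the same link states. Whenever the original R transmits, the second R sends its freshest update. In every other slot, the second S sends a newly generated update. By induction on the slots, the freshest updates at R and at D in the second system are at least as recent as in the original. Its choice of transmitter depends only on the past and on independent randomness. It therefore suffices to bound the AoI of such systems from below.

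Let $d$ be the AoI at D. Let $a$ be the smaller of $d$ and the age of R's freshest update, with $a=d$ if R is empty, and let $g=d-a$. The state $(a,g)$ evolves as follows.

- If S transmits, the next state is $(1,0)$, $(1,d)$ or $(a+1,g)$, with probabilities $P_1$, $b$ and $q$.
- If R transmits, the next state is $(a+1,0)$ or $(a+1,g)$, with probabilities $P_3$ and $r$.

*Step 4: Verification.* Put $h(a,g)=U(a+g)-\Phi(a,g)$, so that $|h(a,g)|=O(d)$. Define the *excess* of an action as
$$d-\rho^*+\mathbb E[h(\text{next state})]-h(a,g).$$
By (13), (22) and (23), the excesses of the two actions are
$$\xi_{\rm S}=\Phi(a,g)-q\Phi(a+1,g)\ge\sigma\Phi(a,g)\ge0,$$
$$\xi_{\rm R}=\Phi(a,g)-\Gamma(a,g)-r\Phi(a+1,g)\ge0 .$$
Moreover, $\xi_{\rm R}=0$ for $a\le\theta(g)$, and $\xi_{\rm S}=0$ for $a>\theta(g)$.

Let $\xi_t$ be the excess in slot $t$, and let $J_T=\sum_{t<T}\mathbb E[\Delta(t)]$. Summing the excesses and bounding the final value of $h$ by (21) gives
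$$J_T=\rho^*T+\sum_{t<T}\mathbb E[\xi_t]+O\big(1+\sqrt{J_T}\big). \tag{26}$$
So every causal policy has average AoI at least $\rho^*$. The rule that lets R transmit exactly when $a\le\theta(g)$ has zero excess and attains $\rho^*$.

Once $a>\theta(g)$, this inequality persists until R or D decodes a newer update. The old update is never sent again, so R may discard it. The optimal rule is therefore AoR with the stated generation slots. This proves (b).

*Step 5: Strict improvement.* By (26), it suffices to show that the expected total excess of each competing policy grows at least linearly.

Consider AoR with period $K$, transformed as in Step 3. By (24), we can choose an integer $j\ge1$ with $\Gamma(K,jK)>0$. Let $t\ge(j+1)K$ be a generation slot. Consider the event that both links into D fail in all of the preceding $(j+1)K$ slots and that the S–R link succeeds in slot $t-K$. Its probability is positive and does not depend on $t$. On this event, S transmits in slot $t$ from a state with $a\le K$ and $g\ge jK$. Thus $\xi_t\ge\sigma\Gamma(K,jK)>0$. Hence $\bar\Delta_K>\rho^*$, in particular for $K=K^*$. The inequality $\bar\Delta_{K^*}\le\bar\Delta^*_{\rm B}$ is part of Theorem 1.

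The RP protocol at $p=1$ lets R transmit exactly when $g>0$. By (25), we can choose $a_0$ with $\Gamma(a_0,1)<0$. From any state, the system reaches $(a_0,1)$ within $a_0+2$ slots with probability at least $P_3P_1br^{a_0-1}$. It does so through a relay delivery if $g>0$, then a direct delivery, then a reception by R alone, and then $a_0-1$ relay failures. In that state the protocol incurs the excess $-\Gamma(a_0,1)>0$. Hence $\bar\Delta_{\rm RP}>\rho^*$, which proves (d). ∎

## References

[1] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] B. Li, H. Chen, Y. Zhou and Y. Li, "Age-oriented opportunistic relaying in cooperative status update systems with stochastic arrivals," arXiv:2001.04084, 2020.

[3] B. Li, Q. Wang, H. Chen, Y. Zhou and Y. Li, "Optimizing information freshness for cooperative IoT systems with stochastic arrivals," arXiv:2101.00382, 2021.

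[4] J. Zhang and Y. Xu, "Age of information in relay-assisted status updating systems," arXiv:2107.01833, 2021.

[5] H. Pan, J. Feng, T.-T. Chan, V. C. M. Leung and J. Li, "Timely status update in relay-assisted cooperative communications," arXiv:2303.10872, 2023.

[6] Y. Gu, Q. Wang, H. Chen, Y. Li and B. Vucetic, "Optimizing information freshness in two-hop status update systems under a resource constraint," arXiv:2007.02531, 2020.

[7] R. Talak, S. Karaman and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371, 2018.

[8] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," arXiv:1905.13743, 2019.

[9] S. Banerjee and S. Ulukus, "When to preempt in a status update system?" arXiv:2402.00845, 2024.

[10] A. Li, Y. İnce and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

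[11] M. Luby, A. Sinclair and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, pp. 173–180, 1993.

[12] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback," arXiv:2611.21547, 2026.
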